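# On the Limits of Closed-Form Projection onto Bures-Wasserstein Balls and Matrix Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected Bures-Wasserstein (BW) gradient descent is cheap on BW balls because the BW projection onto such a ball has a closed form. No comparable formula is known when the distance is replaced by the Euclidean one, when the ball is replaced by a matrix interval, or when both are replaced. We prove that, for large $n$, these three projections of $n\times n$ matrices have algebraic degree $2^{\Theta(n^2)}$, against at most $2^{n+1}$ in the known case. As a consequence, an exact expression built from linear combinations, products, transposes and arbitrary matrix functions needs $\Omega(\sqrt{n/\log n})$ operations, even if all its scalar coefficients are supplied for free. Six operations suffice in the known case. We also show that the least number of auxiliary scalars in a rational formula of degree $n^4$ is $\Theta(n^2/\log n)$. For the ball, the results hold at almost every infeasible input. For the interval, they hold almost everywhere on open sets that contain arbitrarily well-conditioned inputs. They concern exact formulas, not iterative approximation. The main ingredient is a Kac-Rice count of critical points on a flag manifold.

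## 1. Introduction

This paper studies projection problems of the form

$$\min_X\ \mathrm{dist}(X,\Sigma)\quad\text{subject to } X\in C, \tag{1}$$

where $\Sigma$ is an $n\times n$ positive definite matrix and dist is either the BW distance $d$ or the Euclidean (Frobenius) distance. The set $C$ is a BW ball or a matrix interval:

$$\mathcal W(\Sigma_0,\rho)=\{X\succeq0: d(X,\Sigma_0)\le\rho\},\qquad [A,B]=\{X:A\preceq X\preceq B\}.$$

A projected gradient method solves one such problem per iteration. Balls arise in distributionally robust estimation (Nguyen et al., 2023). Intervals arise in barycenter computation (Weber & Sra, 2023) and in convex-order projection of Gaussians (Alfonsi & Jourdain, 2025).

In their analysis of projected BW gradient descent, Fan et al. (2024, Proposition 4.1) showed that the BW projection of an infeasible $\Sigma$ onto $\mathcal W(\Sigma_0,\rho)$ is

$$t^2\Sigma+(1-t)^2\Sigma_0+t(1-t)\big((\Sigma_0\Sigma)^{1/2}+(\Sigma\Sigma_0)^{1/2}\big),\qquad t=\rho/d(\Sigma,\Sigma_0). \tag{2}$$

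They contrast (2) with the expensive Euclidean projection onto the same ball. For intervals they report knowing no analytical BW projection, and they solve a semidefinite program (SDP) at every iteration (their Appendix J).

We ask how far (2) can be extended. Unsolvability by radicals would not answer this question, because (2) already requires eigenvalues. Practitioners also accept *quasi-closed* forms, in which some scalars are found numerically. We therefore allow arbitrary matrix functions and make every scalar computation free.

### 1.1. Our Contributions

Table 1 names the three remaining cases of (1) and summarizes the results.

| | BW ball | Matrix interval |
|---|---|---|
| BW distance | degree $\le2^{n+1}$, 6 operations, by (2) | **(WI)** degree $2^{\Theta(n^2)}$, $\Omega(\sqrt{n/\log n})$ operations |
| Euclidean distance | **(EB)** degree $2^{\Theta(n^2)}$, $\Omega(\sqrt{n/\log n})$ operations | **(EI)** degree $2^{\Theta(n^2)}$, $\Omega(\sqrt{n/\log n})$ operations |

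*Table 1.* All new bounds are for large $n$. For (EB) they hold at almost every infeasible input. For (WI) and (EI) they hold almost everywhere on the open sets of Section 4.1.

**Lower bounds for closed and quasi-closed forms** We determine the order of the logarithm of the algebraic degree in all three cases (Theorem 4.5). We deduce that a matrix expression with $k$ operations and nonlinear depth $h$ must satisfy $k(h+1)\gtrsim n/\log n$ (Corollary 4.6). At any fixed depth $h\ge2$ this is tight up to the logarithm.

**The number of auxiliary scalars** A quasi-closed form reduces a matrix problem to a few scalar unknowns. For formulas of degree $\Delta$ in those unknowns, with $n^4\le\Delta\le2^{o(n)}$, we show that the least number of unknowns is $\Theta(n^2/\log\Delta)$.

**A critical point count** We show that a linear function on a manifold of flags in $\mathbb R^m$, with a fixed but large number of equal blocks, can have $2^{m^2/10}$ nondegenerate real critical points (Theorem 3.3). All three lower bounds follow from this count.

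### 1.2. Related Works

**Closed forms in BW geometry** Besides (2), closed forms are known for several sets from quantum information (Afham & Tomamichel, 2026). The BW projection onto $[\alpha I,\beta I]$ is eigenvalue clipping (Afham, 2026; see also Altschuler et al., 2021). Alfonsi & Jourdain (2025) describe the BW projections onto one-sided intervals through an orthogonal matrix that is not explicit in general. They also note that they know no explicit Euclidean projection onto $[0,B]$. We know of no published lower bound for these problems.

**Projection and linear optimization** For $0\ne G\succeq0$, the maximizer of $\mathrm{tr}(GX)$ over a BW ball is $\gamma^2(\gamma I-G)^{-1}\Sigma_0(\gamma I-G)^{-1}$, with $\gamma$ found by bisection (Nguyen et al., 2023). This takes three operations in our model, so our results separate Euclidean projection from this linear oracle. Combettes & Pokutta (2021) compare the costs of known algorithms for the two tasks on other sets.

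**Algebraic degree** Algebraic obstructions to exact optimization go back at least to Bajaj (1988). Degrees have been studied for generic SDPs (Nie et al., 2010) and for nearest-point problems (Draisma et al., 2016). Results for generic SDPs do not give lower bounds for structured ones: the projection (2) also solves an SDP of size $O(n)$, yet its degree is at most $2^{n+1}$. The use of Bézout's inequality for complexity lower bounds is due to Strassen (1973). Fawzi & Safey El Din (2018) use the degree of SDP in a related way to bound the size of semidefinite lifts.

**Random landscapes** Our count follows the Kac-Rice method of Fyodorov (2004) and Auffinger et al. (2013). Ben Arous et al. (2022) treat determinants of non-invariant ensembles. Our density estimate is an approximate matrix version of the bound of Biane (1997) for free convolution with a semicircle law. Its proof uses the resolvent method of Haagerup & Thorbjørnsen (2005), in the small-covariance regime studied by Bandeira et al. (2023). Friedman & Hoşten (2025) study complex critical points of related objectives on flag varieties.

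## 2. Backgrounds

**Notations** We write $\mathbb S^n$ for the real symmetric matrices and put $\bar n=n(n+1)/2$. A complex matrix is symmetric if $X=X^\top$. *Generic* means outside a proper algebraic subset. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The input of (1) is denoted by $x$, so $x=(\Sigma,\Sigma_0,\rho)$ or $x=(\Sigma,A,B)$, and the projection by $P(x)$.

### 2.1. BW Geometry

The BW distance is given by $d^2(X,\Sigma)=\mathrm{tr}\big(X+\Sigma-2(\Sigma^{1/2}X\Sigma^{1/2})^{1/2}\big)$. For $X,\Sigma\succ0$, the transport map

$$T=\Sigma(X\Sigma)^{-1/2} \tag{3}$$

is the unique positive definite solution of $TXT=\Sigma$. The function $X\mapsto d^2(X,\Sigma)$ is strictly convex, has gradient $I-T$, and equals $\mathrm{tr}(X(I-T)^2)$ (Bhatia et al., 2019).

### 2.2. Programs, Formulas and Degree

**Definition 2.1** (Matrix program). A program starts from $I$ and the input matrices. Each step takes available matrices $U,U'$ and forms $\alpha U+\beta U'$, $U^\top$, $UU'$, or $g(U)$ for a polynomial $g$ of degree less than $n$. The choice of steps and all coefficients may depend on the input in any way. The *depth* is the largest number of steps of the last two kinds along a chain of dependencies.

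Every primary matrix function of $U$ is a polynomial in $U$ of degree less than $n$. Inversion, square roots and eigenvalue clipping therefore cost one step each. Formula (2) takes one product, one square root, one transpose and three linear combinations.

**Definition 2.2** (Formula). For $\Delta\ge1$, a *$(q,\Delta)$-formula* is a rational map $F(x,\theta)$, with $\theta\in\mathbb C^q$, whose numerators and common denominator have degree at most $\Delta$ in $\theta$. Their degree in $x$ is unrestricted. The formula *reaches* $z$ at $x$ if $z$ lies in the closure of the set of values of $F(x,\cdot)$.

**Definition 2.3** (Algebraic degree). Suppose that the complex Zariski closure of the graph of $P$ over an open set $\mathcal U$ is irreducible, with finite generic fiber over the input space. The number of points in that fiber is the *algebraic degree* of $P$ on $\mathcal U$.

We use the following form of Bézout's inequality.

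**Lemma 2.4** (Heintz & Schnorr, 1980). *Let $\mathcal Y$ be an irreducible complex affine variety. The common zero set in $\mathcal Y$ of any family of polynomials of degree at most $\Delta$, where $\Delta\ge1$, has at most $\deg(\mathcal Y)\,\Delta^{\dim\mathcal Y}$ irreducible components.*

## 3. Analysis of a Random Objective on the Flag Manifold

We first study a model problem, which Section 4 embeds in each projection. Let $s\ge2$ and $b\ge1$, and put $m=sb$ and $p=m-b$. Let $\mathcal F$ be the manifold of tuples $\Pi=(\Pi_1,\dots,\Pi_s)$ of rank-$b$ orthogonal projections on $\mathbb R^m$ with $\sum_l\Pi_l=I$. Its dimension is $N=mp/2$. Consider

$$f(\Pi)=\frac12\sum_{l=1}^s\mathrm{tr}(\Pi_lM_l),\qquad M_l\in\mathbb S^m. \tag{4}$$

For $s=2$ this is an eigenvalue problem, with generically $\binom mb\le2^m$ critical points. We show that a large constant $s$ makes the exponent quadratic in $m$.

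**Computing the gradient and the Hessian**

Let the $M_l$ be independent GOE matrices: their entries on and above the diagonal are independent centered Gaussians, with variance 2 on the diagonal and 1 off it. The law of $f$ is invariant under $O(m)$, so it suffices to work at the coordinate flag $(E_1,\dots,E_s)$.

Use the chart $\Pi_l=e^\omega E_le^{-\omega}$, where $\omega$ is skew-symmetric with zero diagonal blocks, and the invariant metric $|\omega|^2=\sum_{i<j}\omega_{ij}^2$. With $G=\sum_lM_lE_l$,

$$f=f(E)+\mathrm{tr}(G^\top\omega)+\frac12\Big[\sum_l\mathrm{tr}(E_l\omega^\top M_l\omega E_l)+\mathrm{tr}(G^\top\omega^2)\Big]+O(|\omega|^3).$$

The gradient has coordinates $G_{ij}-G_{ji}$, with $i<j$ in different blocks. Its law is therefore $\mathcal N(0,2I_N)$.

Let $J_l\omega\in\mathbb R^p\otimes\mathbb R^b$ be the submatrix of $\omega$ with columns in block $l$ and rows outside it. Each $J_l$ is a signed coordinate projection, and each coordinate is kept by exactly two of them. Thus $J_lJ_l^\top=I$ and $\sum_lJ_l^\top J_l=2I$.

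Let $\tilde M_l$ be $M_l$ with the rows and columns of block $l$ deleted, and put $\bar g=\mathrm{tr}(G)/m$. The matrices $\tilde M_l$, the scalar $\bar g$ and the matrix $G-\bar gI$ are mutually independent. The Hessian equals $\sqrt{2p}\,(K_0+W-\xi I)$, where

$$W=\frac1{\sqrt{2p}}\sum_lJ_l^\top(\tilde M_l\otimes I_b)J_l,\qquad \xi=\frac{2\bar g}{\sqrt{2p}}\sim\mathcal N(0,2/N).$$

Both $K_0$ and the gradient are functions of $G-\bar gI$. Conditioning on the gradient therefore does not affect $W$ or $\xi$.

**Bounding the determinant**

The matrix $W$ has size $N$ but depends on only $O(sN)$ Gaussians. It nevertheless regularizes the spectrum as a semicircular matrix would.

**Lemma 3.1.** *For all $K_0\in\mathbb S^N$, $t\in\mathbb R$ and $0<y\le1$,*

$$\frac1N\,\mathbb E\,\mathrm{Im}\,\mathrm{tr}\big(K_0+W-(t+iy)I\big)^{-1}\le\Big(1+\frac3{(s-1)y^5}\Big)^{1/2}.$$

The random shift $\xi$ turns this into a determinant bound.

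**Lemma 3.2.** *If $s$ exceeds an absolute constant, then $\mathbb E|\det(K_0+W-\xi I)|\ge e^{-0.58N}$ for all $b\ge1$ and $K_0\in\mathbb S^N$.*

The proofs are in Appendices A and B.

**Theorem 3.3.** *There is an absolute constant $s_0$ such that, for all $s\ge s_0$ and $b\ge1$, some function of the form (4) has at least $2^{m^2/10}$ nondegenerate critical points on $\mathcal F$.*

*Proof.* The gradient is a nondegenerate Gaussian at every point, so $f$ is almost surely Morse by Sard's theorem. The Kac-Rice formula (Azaïs & Wschebor, 2009, Chapter 6) and Lemma 3.2 give

$$\mathbb E\,\#\{\nabla f=0\}=\frac{\mathrm{vol}(\mathcal F)}{(4\pi)^{N/2}}\,\mathbb E\big[|\det\nabla^2f|\ \big|\ \nabla f=0\big]\ge\mathrm{vol}(\mathcal F)\Big(\frac p{2\pi}\Big)^{N/2}e^{-0.58N}.$$

We have $\mathrm{vol}(\mathcal F)=v_m/v_b^s$, where $v_k=\prod_{j\le k}2\pi^{j/2}/\Gamma(j/2)$ is the volume of $O(k)$. By Stirling's formula, $\log v_k=\frac{k^2}4\log(2\pi e^{3/2}/k)+O(k\log 2k)$. Hence

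$$\log\mathrm{vol}(\mathcal F)=\frac N2\log\frac{2\pi e^{3/2}}m-\frac{mb}4\log s+O(m\log m).$$

It follows that, uniformly in $b$,

$$\frac1N\log\mathbb E\,\#\{\nabla f=0\}\ge\frac34-0.58-O\Big(\frac{\log s}s\Big).$$

For large $s$ the right side is at least $0.16$, and $N\ge0.45m^2$. The expectation is then at least $e^{0.072m^2}\ge2^{m^2/10}$. ∎

## 4. Analysis of the Three Projections

From now on, $n$ is large and

$$s=s_0,\qquad b=\Big\lfloor\frac n{s(s+1)}\Big\rfloor,\qquad m=sb.$$

Thus $m\gtrsim n$ and $n-m\ge sm$.

### 4.1. The Optimality Systems

For each problem we define a set $\mathcal U$ of real inputs and a complex variety $\mathcal V$ of pairs $(x,z)$. All matrices are symmetric, and the input matrices in $\mathcal U$ are positive definite.

**(EB)** Let $\mathcal U$ consist of all inputs with $0<\rho<d(\Sigma,\Sigma_0)$. With $z=(X,T,\gamma)$, define $\mathcal V$ by

$$\Sigma=X+\gamma(I-T),\qquad \Sigma_0=TXT,\qquad \rho^2=\mathrm{tr}(X(I-T)^2). \tag{5}$$

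**(WI)** With $z=(X,T)$, define $\mathcal V$ by

$$\Sigma=TXT,\qquad (T-I)(B-X)=0, \tag{6}$$

and the open conditions $\mathrm{rank}(T-I)\ge m$ and $\mathrm{rank}(B-X)\ge n-m$. By (6), both hold with equality. Let $\mathcal U$ consist of the inputs of the real points of $\mathcal V$ with $0\prec A\prec X\preceq B$ and $T\succeq I$.

**(EI)** With $z=X$, put $R_1=X-A$ and $R_2=B-X$. Define $\mathcal V$ by $\det(B-A)\ne0$ and

$$R_1(B-A)^{-1}R_2=0,\qquad \mathrm{tr}\big((B-A)^{-1}R_1\big)=m,\qquad R_1(\Sigma-X)R_2=0. \tag{7}$$

Let $\mathcal U$ consist of the inputs with $A\prec B$ for which there are $X,L_1,L_2$ with

$$\Sigma-X=L_2-L_1,\qquad R_i\succeq0,\qquad L_i\succeq0,\qquad L_iR_i=0,$$

where $R_1,L_2$ have rank $m$ and $R_2,L_1$ have rank $n-m$.

After the denominator $\det(B-A)$ is cleared in (7), all these equations are polynomial and have degree at most 3 in $z$.

**Lemma 4.1.** *In each case, $\mathcal V$ is irreducible and has the dimension of the input space. The set $\mathcal U$ is open, and for every $\kappa>1$ it contains an input whose matrices all have spectrum in $(1,\kappa)$. Over each $x\in\mathcal U$ there is a point of $\mathcal V$ with $X=P(x)$, and with $T\succ0$ and $\gamma>0$ where these variables occur.*

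The proof is in Appendix C.

### 4.2. From the Degree to Formulas

Irreducibility forces a formula for the true projection to account for all complex solutions of the optimality system. We write $\mathcal V_x$ for the fiber over $x$.

**Lemma 4.2.** *Let $\mathcal V$ be an irreducible Zariski open subset of the solution set of polynomial equations in $(x,z)\in\mathbb C^a\times\mathbb C^e$ of degree at most 3 in $z$. Suppose that $\dim\mathcal V=a$ and that some fiber has at least $\delta_0\ge1$ isolated points. Then the generic fiber has a finite number $\delta$ of points, with $\delta_0\le\delta\le3^e$.*

*If a $(q,\Delta)$-formula reaches a point of $\mathcal V_x$ for every $x$ in a Zariski dense set, then $\delta\le(3\Delta)^q$.*

*Proof.* A holomorphic map from a space of pure dimension $a$ to $\mathbb C^a$ is open near an isolated point of a fiber (Grauert & Remmert, 1984, Chapter 3). All fibers near the given one therefore have at least $\delta_0$ points. So $\mathcal V\to\mathbb C^a$ is dominant and generically finite, and $\delta\ge\delta_0$. The points of a finite fiber are isolated solutions of the equations, so $\delta\le3^e$ by Lemma 2.4.

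Let $\mathcal Y$ be the Zariski closure of the set of all pairs $(x,F(x,\theta))$. It is irreducible. The set $\mathcal Y\cap\mathcal V$ is closed in $\mathcal V$ and dominates $\mathbb C^a$, so it equals $\mathcal V$.

For generic $x$, the fiber $\mathcal Y_x$ is the closure of the image of $F(x,\cdot)$. Indeed, the pairs $(x,F(x,\theta))$ contain a dense open subset of $\mathcal Y$. Generic fibers of $\mathcal Y$ have pure dimension, and the complement of that open subset has generic fibers of smaller dimension.

Hence $\mathcal Y_x$ is irreducible and $\dim\mathcal Y_x\le q$. Pulling back a generic affine subspace of complementary dimension and applying Lemma 2.4 in $\mathbb C^q$ gives $\deg\mathcal Y_x\le\Delta^q$. Each of the $\delta$ points of $\mathcal V_x$ is an isolated common zero in $\mathcal Y_x$ of polynomials of degree at most 3. Lemma 2.4 now gives $\delta\le\Delta^q3^q$. ∎

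### 4.3. Constructing a Fiber with Many Points

It remains to find one input with many isolated solutions. This input need not belong to $\mathcal U$, and we use singular matrices. In factored form, the optimality systems become the following systems in $Z\in\mathbb R^{n_1\times m}$, $\Lambda\in\mathbb S^m$ and, in the first case, $\gamma\in\mathbb R$:

$$Z\Lambda-DZ=\gamma V,\qquad Z^\top Z=\Lambda-\gamma I,\qquad \mathrm{tr}\big((Z-V)^\top(Z-V)\big)=\rho^2; \tag{8}$$

$$Z\Lambda-DZ=V,\qquad Z^\top Z=I; \tag{9}$$

$$Z\Lambda-DZ=V,\qquad Z^\top Z=\Lambda. \tag{10}$$

Call a solution *regular* if the Jacobian with respect to the unknowns is invertible there.

**Lemma 4.3.** *Let $n_1\ge sm$. For each of (8), (9) and (10), there are real data, with $D\succ0$ diagonal, for which the system has at least $2^{m^2/10}$ regular real solutions. In (8) these solutions have $\gamma\neq0$.*

The idea is to eliminate $Z$ and choose data for which the remaining equation constrains only the eigenvalues of $\Lambda$. The eigenspaces are then free to range over $\mathcal F$. A small change of the data induces any prescribed function (4) on $\mathcal F$, and Theorem 3.3 applies. Appendix D gives the details, and Appendix E deduces the following.

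**Proposition 4.4.** *In each of the three cases, some fiber of $\mathcal V$ has at least $2^{m^2/10}$ isolated points.*

### 4.4. Lower Bound Results

**Theorem 4.5.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $P$ be one of (EB), (WI) and (EI), and let $\mathcal U$ be its input set from Section 4.1.*

1. *The algebraic degree of $P$ on $\mathcal U$ lies between $2^{cn^2}$ and $4^{n^2}$.*
2. *If a $(q,\Delta)$-formula reaches $P(x)$ for all $x$ in a non-null subset of $\mathcal U$, then*
$$(q+n)\log_2(3n\Delta)\ge cn^2.$$
3. *For every $\Delta\ge n^4$, some $(q,\Delta)$-formula with $q=\lceil4n^2/\log_2\Delta\rceil$ takes the value $P(x)$ at almost every $x\in\mathcal U$.*

*Proof.* By Lemmas 4.1 and 4.2 and Proposition 4.4, the generic fiber of $\mathcal V$ has $\delta$ points, where

$$2^{m^2/10}\le\delta\le3^{n^2+n+1}\le4^{n^2}.$$

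*Part 1.* The points given by Lemma 4.1 lie over an open set of real inputs, so they are Zariski dense in $\mathcal V$. The closure of the graph of $P$ is therefore the closure of the image of $\mathcal V$ under $(x,z)\mapsto(x,X)$. For (EI) this map is the identity. For (EB) and (WI), the pair $(x,X)$ determines $(XT)^2$. Diagonal examples show that this matrix generically has distinct nonzero eigenvalues, which leaves at most $2^n$ choices of $T$. In (EB), $T\ne I$ then determines $\gamma$. The degree of $P$ thus lies between $2^{-n}\delta$ and $\delta$.

*Part 2.* We extend the formula so that it reaches all of $z$. For (EB), add $\gamma$ as a parameter and put $T=I+(X-\Sigma)/\gamma$. For (WI), equation (3) gives $T=\Sigma\,g(X\Sigma)$ with $\deg g<n$, and we add the coefficients of $g$ as parameters. In every case we obtain a $(q+n,n\Delta)$-formula. A non-null set is Zariski dense, so Lemma 4.2 gives $\delta\le(3n\Delta)^{q+n}$.

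*Part 3.* By the primitive element theorem, there is a linear form $\alpha$ in the entries of $P(x)$ such that each entry is a polynomial in $\alpha$ of degree less than $4^{n^2}$, with coefficients rational in $x$. Put $\beta=\lceil\sqrt\Delta\rceil$ and $\theta_j=\alpha^{\beta^j}$ for $0\le j<q$. Since $\beta^q\ge4^{n^2}$, writing exponents in base $\beta$ turns each power of $\alpha$ into a monomial in $\theta$ of degree at most $q(\beta-1)$. This is at most $\Delta$ because $q\le n^2\le\sqrt\Delta$. ∎

By comparison, (2) has degree at most $2^{n+1}$: there are generically $2^n$ square roots of $\Sigma_0\Sigma$ and two signs for $d(\Sigma,\Sigma_0)$.

**Corollary 4.6.** *In the setting of Theorem 4.5, the following holds for almost every $x\in\mathcal U$. If $P(x)$ is the output, or a limit of outputs, of programs with at most $k\ge1$ steps and depth at most $h$, then*

$$k(h+1)\gtrsim\frac n{\log n}.$$

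*In particular $k\gtrsim\sqrt{n/\log n}$, whatever the depth. Conversely, $4n$ steps and depth 2 suffice.*

*Proof.* We may assume $k\le n$. Fix the types and arguments of the steps, and regard all coefficients as parameters. There are at most $kn$ of them. By induction, if the $j$-th step has depth $h_j$, its entries have degree at most $jn^{h_j}$ in the parameters. The program is thus a $(kn,kn^h)$-formula. By Theorem 4.5, it reaches $P(x)$ only on a null set unless

$$(k+1)\,n\log_2(3n^{h+2})\ge cn^2.$$

There are finitely many choices of types and arguments, so we can discard all these null sets at once. For the same reason, any sequence of programs has a subsequence using a single choice. This proves the first bound. The second follows because depth never exceeds length.

For the converse, take two input matrices $U,U'$. Generically $U$ has simple spectrum and each of its eigenvectors is cyclic for $U'$. Working row by row in the eigenbasis of $U$, we can write any matrix as $\sum_{j<n}g_j(U)(U')^j$. ∎

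**Remark 4.7** (More primitives). The bound $k\gtrsim\sqrt{n/\log n}$ survives if we allow any fixed list of further operations that are rational, of degree $n^{O(1)}$, in their arguments and $O(n)$ free scalars. A $k$-step program is then an $(O(kn),n^{O(k)})$-formula. This covers entrywise products, nonsingular Lyapunov equations and Cholesky factors.

**Remark 4.8** (One-sided intervals). In (WI) the bound $A$ is inactive, so the results hold for the BW projection onto $\{0\preceq X\preceq B\}$. They also hold for $\{X\succeq B\}$. One uses the same variety (6) and its real points with $X\succeq B\succ0$ and $0\prec T\preceq I$, and the proofs are unchanged. These are the two Gaussian convex-order projections of Alfonsi & Jourdain (2025).

## 5. Conclusion

Among the four projections obtained by pairing the BW or Euclidean distance with a BW ball or a matrix interval, only the one found by Fan et al. (2024) has a matrix formula whose length is independent of the dimension. The other three have no such formula even when all scalars are free.

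The constant $c$ produced by our proof is small, so the bounds are asymptotic. They also do not quantify the cost of reaching a prescribed accuracy. For programs of unrestricted depth, the true length lies between order $\sqrt{n/\log n}$ and $4n$, and we leave this gap open.

## A. Proof of Lemma 3.1

Write $\tau=N^{-1}\mathrm{tr}$ and $\|H\|_2^2=\tau(H^*H)$, and let $\|\cdot\|$ be the operator norm. Put $\zeta=t+iy$, $R=(K_0+W-\zeta I)^{-1}$ and $\bar R=\mathbb ER$. Then $\|R\|\le1/y$, and $Y=\mathrm{Im}\,\bar R$ is positive semidefinite. We must bound $\tau(Y)$.

**The covariance of $W$.** Each entry of an $N\times N$ matrix $H$ occurs in at most two of the matrices $J_lHJ_l^\top$. Hence the map $H\mapsto(J_lHJ_l^\top)_l$ and its adjoint have norm at most $\sqrt2$ with respect to the Frobenius norms.

A GOE matrix $M$ satisfies $\mathbb E[MHM]=\mathrm{tr}(H)I+H^\top$. For deterministic $H$ this gives $\mathbb E[WHW]=\mathcal S(H)+\mathcal S'(H)$, where

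$$\mathcal S(H)=\frac12\sum_lJ_l^\top\Big(I_p\otimes\frac1p\mathrm{tr}_1(J_lHJ_l^\top)\Big)J_l,\qquad \mathcal S'(H)=\frac1{2p}\sum_lJ_l^\top(J_lHJ_l^\top)^{\top_1}J_l.$$

Here $\mathrm{tr}_1$ and $\top_1$ are the partial trace and partial transpose on $\mathbb R^p$. The norm bound above gives

$$\|\mathcal S(H)\|_2\le\|H\|_2,\qquad \|\mathcal S'(H)\|_2\le\|H\|_2/p.$$

The map $\mathcal S$ preserves positive semidefiniteness and fixes $I$. As an operator on matrices, it is one half of a sum of $s$ orthogonal projections of rank $b^2$. It is therefore self-adjoint, its eigenvalues lie in $[0,1]$, and they sum to $sb^2/2=N/(s-1)$. Splitting $Y$ into $\tau(Y)I$ and a traceless part gives

$$\tau(Y)^2\le\tau(Y\mathcal S(Y)). \tag{11}$$

**Fluctuations.** The matrix $W$ is a linear function of a standard Gaussian vector $g$, with $\sum_l\|\tilde M_l\|_F^2=2|g|^2$. Thus

$$\|W\|_F^2\le\frac1{2p}\cdot2\cdot b\cdot2|g|^2=\frac2{s-1}|g|^2.$$

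For $\|H\|_F=1$, the differential of $\mathrm{tr}(HR)$ is $-\mathrm{tr}(RHR\,dW)$. By the Gaussian Poincaré inequality, its variance is at most $2/((s-1)y^4)$. Summing over an eigenbasis of $\mathcal S$ yields

$$\mathbb E\|\mathcal S(R-\bar R)\|_2^2\le\frac2{(s-1)^2y^4}. \tag{12}$$

**The approximate Dyson equation.** Gaussian integration by parts gives $\mathbb E[WR]=-\mathbb E[(\mathcal S(R)+\mathcal S'(R))R]$. Consequently

$$\big(K_0-\zeta I-\mathcal S(\bar R)\big)\bar R=I+\mathcal E,\qquad \mathcal E=\mathbb E\big[(\mathcal S(R-\bar R)+\mathcal S'(R))R\big].$$

By (12), $p\ge s-1$ and $y\le1$, we have $\|\mathcal E\|_2\le3/((s-1)y^3)$.

Put $Y'=yI+\mathcal S(Y)\succeq yI$. Then $K_0-\zeta I-\mathcal S(\bar R)=K_1-iY'$ with $K_1$ real symmetric. Its inverse $Q$ satisfies $\|Q\|\le1/y$ and $\mathrm{Im}\,Q\succeq0$. Since $\bar R-Q=Q\mathcal E$,

$$\|\bar R-Q\|_2\le\frac3{(s-1)y^4}.$$

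The matrix $Y'^{1/2}QY'^{1/2}=(Y'^{-1/2}K_1Y'^{-1/2}-iI)^{-1}$ has operator norm at most 1. Hence

$$\tau(\mathcal S(Y)\,\mathrm{Im}\,Q)\le\tau(Y'\,\mathrm{Im}\,Q)\le1.$$

Combining this with (11) and $\|\mathcal S(Y)\|_2\le1/y$ gives

$$\tau(Y)^2\le1+\|\mathcal S(Y)\|_2\,\|\bar R-Q\|_2\le1+\frac3{(s-1)y^5}.\qquad∎$$

## B. Proof of Lemma 3.2

Let $\mu$ be the expected empirical spectral distribution of $K_0+W$. Let $\ell(u)$ be the average of $\log|u-t|$ over $t\in[-0.1,0.1]$. On this interval, the density of $\xi$ is at least $\sqrt{N/4\pi}\,e^{-0.0025N}$. Jensen's inequality gives

$$\mathbb E|\det(K_0+W-\xi I)|\ge0.1\sqrt{N/\pi}\ \exp\Big(N\int\ell\,d\mu-0.0025N\Big). \tag{13}$$

The derivative $\ell'(u)=5\log|(u+0.1)/(u-0.1)|$ is square integrable, so $\ell$ is globally $\frac12$-Hölder. Let $\pi_y$ be the Cauchy density of scale $y$. Then $\|\ell*\pi_y-\ell\|_\infty\lesssim\sqrt y$. Fix an absolute constant $y\le1$ for which this error is at most $0.01$.

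By Lemma 3.1, for large $s$ the density of $\mu*\pi_y$ is at most $\varrho=e^{0.01}/\pi$. A further convolution with the uniform law on $[-0.1,0.1]$ preserves this bound. Among probability densities bounded by $\varrho$, the mean of $\log|u|$ is smallest for the uniform density on $[-1/(2\varrho),1/(2\varrho)]$. Therefore

$$\int\ell\,d\mu\ge\log\frac1{2\varrho}-1-0.01=\log\frac\pi2-1.02>-0.57.$$

The prefactor in (13) is at least 1 for large $s$, and the claim follows. ∎

## C. Proof of Lemma 4.1

We use the standard fact that complex symmetric matrices of rank $r$ form an irreducible variety of dimension $\bar n-\binom{n-r+1}2$. The symmetric matrices that annihilate a given one form a linear space of dimension $\binom{n-r+1}2$. Hence the pairs with ranks $(r,n-r)$ and zero product form an irreducible variety of dimension $\bar n$. Its real positive semidefinite pairs form a manifold of real dimension $\bar n$.

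**(EB)** Eliminating $\Sigma$ and $\Sigma_0$ identifies $\mathcal V$ with the hypersurface $\rho^2=\mathrm{tr}(X(I-T)^2)$ in the variables $(X,T,\gamma,\rho)$. It has dimension $2\bar n+1$. It is irreducible because the right side has degree one in $X$ and so is not a square.

For $x\in\mathcal U$, Slater's condition holds at $\Sigma_0$. Thus $P(x)$ minimizes $\frac12\|X-\Sigma\|_F^2+\gamma d^2(X,\Sigma_0)$ over $X\succeq0$ for a multiplier $\gamma\ge0$. Since $\Sigma$ is infeasible, $\gamma>0$ and the ball constraint is active.

The minimizer is nonsingular. Otherwise, replacing $X$ by $X+tI$ would increase $\mathrm{tr}(\Sigma_0^{1/2}X\Sigma_0^{1/2})^{1/2}$ by at least $\sqrt{t\lambda_{\min}(\Sigma_0)}$ and change the other terms by $O(t)$. Stationarity now gives (5). The claims about $\mathcal U$ are immediate.

**(WI)** The variety is parametrized by $A$, $X$ and the complementary pair $(T-I,B-X)$. It is therefore irreducible of dimension $3\bar n$.

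At the real points defining $\mathcal U$, the negative gradient $T-I$ lies in the normal cone of $[A,B]$ at $X$. Hence $X=P(x)$. These real points form a manifold of dimension $3\bar n$. They map injectively to the inputs, because $P(x)$ and the transport map are unique. By invariance of domain, $\mathcal U$ is open.

**(EI)** The first two equations in (7) say that $(B-A)^{-1}R_1$ is an idempotent of rank $m$. Since $R_1+R_2$ is invertible, this is equivalent to $\mathrm{rank}\,R_1=m$ and $\mathrm{rank}\,R_2=n-m$. Such pairs form an irreducible variety of dimension $\bar n+m(n-m)$.

The ranges of $R_1$ and $R_2$ are complementary, so the last equation imposes $m(n-m)$ independent linear conditions on $\Sigma-X$. The matrix $X$ is free. Thus $\mathcal V$ is a vector bundle over an irreducible base, of total dimension $3\bar n$.

The conditions defining $\mathcal U$ are sufficient optimality conditions for $X=P(x)$, and they imply (7). They are parametrized by $X$ and the two complementary pairs $(R_i,L_i)$, which form a real manifold of dimension $3\bar n$. The input determines $X$. It also determines $L_1$ and $L_2$, because $\ker R_1\cap\ker R_2=0$. Again $\mathcal U$ is open.

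In both interval cases, take $X=\sqrt\kappa\,I$ and take all slacks and multipliers small. The input then has its spectra in $(1,\kappa)$. ∎

## D. Proof of Lemma 4.3

**Eliminating $Z$.** Put $\sigma_j=j+1$ for $1\le j\le s$. For positive definite $m\times m$ matrices $\Omega_j$, to be chosen below, set

$$D=\mathrm{diag}(\sigma_1I_m,\dots,\sigma_sI_m,\sigma_1I_{n_1-sm}),\qquad V^\top=(\Omega_1^{1/2},\dots,\Omega_s^{1/2},0),$$

$$\Theta(\Lambda)=\sum_j\mathrm{tr}\big(\Omega_j(\Lambda-\sigma_jI)^{-1}\big).$$

Suppose that the spectrum of $\Lambda$ avoids all the $\sigma_j$. Then $Z\Lambda-DZ=\gamma V$ is an invertible linear system in $Z$. Its solution has blocks $\gamma\Omega_j^{1/2}(\Lambda-\sigma_jI)^{-1}$, followed by zero rows. It satisfies

$$Z^\top Z=-\gamma^2\nabla\Theta(\Lambda),\qquad \mathrm{tr}(V^\top Z)=\gamma\Theta(\Lambda).$$

For (9) and (10) we take $\gamma=1$. With $\chi=\rho^2-\|V\|_F^2$, the remaining equations of (8), (9) and (10) are equivalent, by invertible linear combinations, to the critical point equations of

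$$\tfrac12\|\Lambda-\gamma I\|_F^2+\gamma^2\Theta(\Lambda)+\chi\gamma,\qquad \mathrm{tr}\,\Lambda+\Theta(\Lambda),\qquad \tfrac12\|\Lambda\|_F^2+\Theta(\Lambda), \tag{14}$$

respectively. By taking a Schur complement, each nondegenerate critical point gives a regular solution. In the first case $\chi$ may be chosen freely, since at a real critical point $\chi+\|V\|_F^2=\|Z-V\|_F^2\ge0$.

**A critical flag manifold.** First take $\Omega_j=w^2I$ with $w>0$ small, and let $\gamma$ be near 1. Apart from the term $\chi\gamma$, each function in (14) has the form $\mathrm{tr}\,\psi(\Lambda)$. The scalar equation $\psi'(\lambda)=0$ reads

$$\phi(\lambda)=w^2\sum_j(\lambda-\sigma_j)^{-2},$$

where $\phi(\lambda)$ is $(\lambda-\gamma)/\gamma^2$, $1$ or $\lambda$. In each case $\phi(\sigma_l)>0$.

Substitute $\lambda=\sigma_l+wu$. At $w=0$ the equation becomes $\phi(\sigma_l)=u^{-2}$, which has a simple positive root. The implicit function theorem gives distinct simple zeros $\lambda_l=\sigma_l+wu_l$ of $\psi'$, with $u_l>0$ analytic in $(w,\gamma)$ near $(0,1)$.

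The matrices $\Lambda=\sum_l\lambda_l\Pi_l$, with $\Pi\in\mathcal F$, form a critical manifold diffeomorphic to $\mathcal F$. The Hessian in $\Lambda$ multiplies block $(l,l')$ by the divided difference of $\psi'$ at $\lambda_l$ and $\lambda_{l'}$. This is zero for $l\ne l'$ and equals $\psi''(\lambda_l)\ne0$ for $l=l'$. Its kernel is therefore exactly the tangent space of the manifold.

In the first case $\gamma$ is also an unknown. The critical value

$$v(\gamma)=b\sum_l\psi(\lambda_l)=\frac b2\sum_l(\sigma_l-\gamma)^2+O(w)$$

is analytic in $(w,\gamma)$. Hence $v''(1)=m+O(w)\ne0$. Choose $\chi=-v'(1)$, so that the manifold at $\gamma=1$ is critical in both unknowns. The Schur complement of the normal Hessian in the variable $\gamma$ is $v''(1)$. So the Hessian is again nondegenerate in the normal directions.

**Perturbing the data.** Fix $w$ and $\chi$, and take $\Omega_j=w^2I+\epsilon H_j$ with $H_j\in\mathbb S^m$. The function in (14) becomes $\Psi_0+\epsilon\Psi_1$. On the critical manifold,

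$$\Psi_1=\sum_l\mathrm{tr}\Big(\Pi_l\sum_j\frac{H_j}{\lambda_l-\sigma_j}\Big).$$

The Cauchy matrix $(1/(\lambda_l-\sigma_j))_{l,j}$ is invertible. We may therefore choose the $H_j$ so that this restriction is the function supplied by Theorem 3.3.

Near any of its nondegenerate critical points, choose coordinates $(u,\nu)$ in which the critical manifold is $\{\nu=0\}$. Substitute $\nu=\epsilon\nu'$ in the gradient of $\Psi_0+\epsilon\Psi_1$ and divide by $\epsilon$. The resulting map extends smoothly to $\epsilon=0$, where it equals

$$\big(\partial_u\Psi_1(u,0),\ \ \partial_\nu^2\Psi_0(u,0)\,\nu'+\partial_\nu\Psi_1(u,0)\big).$$

This map has a zero above the chosen critical point, and its Jacobian there is block triangular and invertible. So for small $\epsilon\neq0$, each of the at least $2^{m^2/10}$ points gives a distinct nondegenerate critical point of $\Psi_0+\epsilon\Psi_1$. For such $\epsilon$ we still have $\Omega_j\succ0$ and $\gamma\ne0$, and the spectrum of $\Lambda$ still avoids the $\sigma_j$. ∎

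## E. Proof of Proposition 4.4

A regular real solution is also isolated among the complex solutions, and it persists under small changes of the data.

**(EB)** Use (8) with $n_1=n$. To each solution associate

$$X=ZZ^\top,\qquad T=I+(X-D)/\gamma.$$

The system defines a map $(Z,\gamma)\mapsto(V,\rho^2)$ that is a local diffeomorphism at each regular solution. The zero set of the nonzero rational function $\det T$ is nowhere dense. After a small change of $(V,\rho)$, we may thus assume that $T$ is invertible at all our solutions.

The first two equations of (8) give $TZ=V$. Hence $TXT=VV^\top$ and $\mathrm{tr}(X(I-T)^2)=\rho^2$. So $(X,T,\gamma)$ lies over the input $(D,VV^\top,\rho)$.

Conversely, take a complex point of this fiber with $T$ invertible. Put $Z=T^{-1}V$ and $\Lambda=Z^\top Z+\gamma I$. Then $X=ZZ^\top$, and (5) implies (8). This is a continuous inverse of the construction, so the points obtained are distinct and isolated.

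**(WI)** Use (9) with $n_1=n$. To each solution associate

$$X=D^{1/2}ZZ^\top D^{1/2},\qquad T=I-D^{-1/2}Z\Lambda Z^\top D^{-1/2}.$$

On $\{Z^\top Z=I\}\times\mathbb S^m$, the map $(Z,\Lambda)\mapsto V$ is a local diffeomorphism at each regular solution. For every $Z$, the product $\det T\cdot\det\Lambda$ is a nonzero polynomial in $\Lambda$. After a small change of $V$, both $T$ and $\Lambda$ are invertible at all our solutions.

Take the input $\Sigma=D^{-1/2}VV^\top D^{-1/2}$, $A=0$, $B=D$. By (9), $TD^{1/2}Z=-D^{-1/2}V$, so $TXT=\Sigma$. Moreover $(T-I)(B-X)=0$, and the two factors have ranks $m$ and $n-m$.

Conversely, take a complex point of this fiber with $T$ invertible, and put $Z=-D^{-1/2}T^{-1}D^{-1/2}V$. Then $X=D^{1/2}ZZ^\top D^{1/2}$. The kernels of $I_n-ZZ^\top$ and $I_m-Z^\top Z$ have equal dimension, so $\mathrm{rank}(B-X)=n-m$ forces $Z^\top Z=I$.

By (6), the symmetric matrix $H=D^{1/2}(I-T)D^{1/2}$ satisfies $H(I-ZZ^\top)=0$. Hence $H=Z\Lambda Z^\top$ with $\Lambda=Z^\top HZ$, and (9) follows from the definition of $Z$. This is again a continuous inverse, so the points are distinct and isolated.

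**(EI)** Use (10) with $n_1=n-m$. For $\epsilon>0$, take the input

$$A=0,\qquad B=\begin{pmatrix}\epsilon I_m&0\\0&\epsilon^{-1}I_{n-m}\end{pmatrix},\qquad \Sigma=\begin{pmatrix}0&\epsilon^{-1/2}V^\top\\\epsilon^{-1/2}V&D\end{pmatrix}.$$

The first two equations of (7) define the complex manifold of matrices $X=B^{1/2}\Pi B^{1/2}$, where $\Pi$ is a symmetric idempotent of rank $m$. Its tangent vectors are $XH(B-X)+(B-X)H^\top X$, with $H$ arbitrary. The last equation of (7) therefore says that $X$ is critical for $\frac12\mathrm{tr}X^2-\mathrm{tr}(\Sigma X)$ on this manifold.

A point of the manifold is determined by its range, so a holomorphic chart is

$$X=U(U^\top B^{-1}U)^{-1}U^\top,\qquad U=\begin{pmatrix}\sqrt\epsilon\,I_m\\Z\end{pmatrix}.$$

With $Q=(I+\epsilon Z^\top Z)^{-1}$, the objective in this chart is

$$\tfrac12\mathrm{tr}\Big[\big(Q(\epsilon I+Z^\top Z)\big)^2\Big]-\mathrm{tr}\big[Q(V^\top Z+Z^\top V+Z^\top DZ)\big].$$

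This expression is analytic at $\epsilon=0$, where its gradient is $2(ZZ^\top Z-DZ-V)$. The regular solutions of (10) are nondegenerate zeros of that gradient. They persist for small $\epsilon>0$ and give at least $2^{m^2/10}$ isolated points of the fiber. ∎
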